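# Independent RL for Cooperative-Competitive Agents with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Reinforcement Learning (RL) in linear-quadratic-Gaussian (LQG) games in which each player sees only its own measurements. Any number of cooperating agents, who share no information, face an opposing team that pools its measurements. We prove that an independent natural policy gradient method learns an $\epsilon$-Nash equilibrium, against all nonlinear deviations, from polynomially many episodes. The agents start from controllers that keep the opponent's problem strictly concave. No observability, nested information or weak coupling is assumed. The guarantee holds for all but an arbitrarily small fraction of the values of the opponent's control weight, and for every value when both sides pool their information. For teams with mean-field coupling, the number of episodes does not depend on the team size. Conversely, when both sides are decentralized, we embed two-team polymatrix games into two-stage LQG games, and known results then make the problem PPAD-hard.

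## 1 Introduction

In a Cooperative-Competitive (CC) game, agents cooperate within groups and compete across them. Zaman, Koppel, Laurière and Başar [1] asked whether a Nash equilibrium (NE) of such a game can be reached from data. They gave a positive answer for linear-quadratic mean-field teams under a diagonal dominance condition. Every team in their model observes the joint state, including the states of its rivals. This is what lets their algorithm proceed backwards in time. Competing groups rarely have such information, and cooperating agents often cannot share what they see.

**Private information** removes the backward recursion. The best last move depends on a filter, and the filter depends on everyone's earlier policies. Each player must estimate the estimates of the others, a difficulty recognized since the 1960s [6]. Without an opponent, the jointly optimal policy can already be nonlinear [7]. With a single agent, the usual controller parameterization already has spurious stationary points [8]. We therefore ask:

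*Which CC games can independent learners solve when each sees only its own measurements?*

Our **main contributions** are as follows.

- We give a local test for equilibrium (Theorem 2.3). If the natural gradient of an entropy-regularized cost is small, no player gains much from any deviation. The test has no distribution mismatch or observability constant.
- We propose *Independent Entropy-regularized Natural Policy Gradient (IENPG)* and prove a polynomial sample bound for decentralized agents facing one opposing team (Theorem 4.4 and Corollary 4.5). Two pooled teams need no exceptional set of weights (Theorem 4.6). Mean-field teams can have any size (Theorem 4.7).
- We show that the pooling of information on one side cannot be dropped (Theorem 5.1).

Our positive results concern two opposed sides, so they do not contain the general-sum theorem of [1]. Section 5 shows that the general-sum problem is PPAD-hard under private information. Our polynomials have high degree, which we have not tried to reduce.

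**Related Work.** Learning guarantees for linear-quadratic games rely on full state observation [1, 2, 5], an approximate potential [3], or contractive best responses [4]. Under private information, equilibria have been characterized when common beliefs do not depend on strategies [11], and as fixed points in impulse responses [10]. Guan, Shames and Summers [9] give model-based iterations for two-player zero-sum games and observe convergence numerically. For cooperative control, model-free guarantees hold under quadratic invariance [12]. In finite partially observed potential games with decoupled dynamics, independent learning has a quasi-polynomial bound [13]. We know of no earlier polynomial guarantee for independent learning under a general LQG information pattern.

Several of our tools have precedents. A team facing one adversary was studied in [14], and learned in fully observed finite Markov games in [15]. Like [15, 16], we descend on the worst-case cost while the opponent moves faster. Theorem 2.3 is a relative of the log-barrier bound of [17] and the Newton decrement test of [18]. Its proof uses purified observations [19]. Our sweep over the control weight is an algorithmic form of Struwe's monotonicity trick [20].

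**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

## 2 Setup & Equilibrium Characterization

**CC Games with Private Information.** Players $1,\dots,N$, the *minimizers*, cooperate against player $0$, the *opponent*. A player is a single agent or a team that pools its measurements. The dynamics, measurements and cost are

$$x_{t+1}=A_tx_t+\sum_{i=0}^N B^i_tu^i_t+\omega_t,\qquad y^i_t=C^i_tx_t+\nu^i_t,$$

$$c=\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}\Big(\sum_{i=1}^N (u^i_t)^\top R^i_tu^i_t-\gamma^2|u^0_t|^2\Big),\tag{2.1}$$

with $Q_t\succeq0$ and $R_t^i\succ0$. The initial state and noises are centered and jointly Gaussian, with any covariance. Each player remembers its own measurements and actions and sees nothing else.

We work with a more general sequential form. Let $z\in\mathbb R^n$ list a standard Gaussian vector $\xi$, which generates all noises, followed by all scalar moves in time order. Simultaneous moves are ordered arbitrarily. Let $\mathcal K_i$ index the moves of player $i$.

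Before move $k$, its owner knows a vector $I_k$ of linear functions of $z_1,\dots,z_{k-1}$. Put $r_k=(I_k,z_k)=O_kz$. We assume *perfect recall*: if $l<k$ have the same owner, then $r_l$ is a linear function of $I_k$. Redundant entries are discarded, so $O_k$ has full row rank.

The cost is $c=z^\top Hz$ with $H$ symmetric. Let $u$ collect the minimizers' moves and $v$ the opponent's. Put $\sigma_0=-1$ and $\sigma_i=1$ for $i\ge1$.

**Assumption 2.1.** $H_{uu}\succeq I$, $H_{vv}\preceq-I$ and $\|H\|+1\le\kappa$.

For (2.1), suppose the minimizers have linear controllers, each using its own information, under which the gain from $u^0$ to the weighted states and controls is below $\gamma$. Measure their moves as corrections to these controllers and rescale the cost. Assumption 2.1 then holds. It plays the role of the feasible initial controller in [5], and it places no condition on the $O_k$.

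**Definition 2.2.** A profile is an *$\epsilon$-NE for $c$* if no player $i$ can lower $\sigma_i\mathbb Ec$ by more than $\epsilon$ on its own. A deviation may use any measurable rules $z_k=\varphi_k(I_k,\text{private seed})$, $k\in\mathcal K_i$, for which $\mathbb E|z|^2<\infty$.

Thus a pooled team may deviate jointly, while decentralized agents deviate one at a time. For a *price* $\vartheta\in[0,1]$, define

$$c_\vartheta=c-\vartheta|v|^2=z^\top H_\vartheta z .$$

This raises $\gamma^2$ in (2.1). The curvature bounds remain valid, and $\|H_\vartheta\|\le\kappa$.

**Regular Policies.** A *regular* policy chooses $z_k$ by solving $\ell_k^\top r_k=\zeta_k$. Here $\zeta_k$ is a fresh private standard Gaussian, and the last entry of $\ell_k$ is positive. This is linear feedback with Gaussian exploration. The choice $z_k=\zeta_k$ is called *white noise*.

We identify a regular profile with the lower triangular matrix $L$ that has identity rows for $\xi$ and rows $\ell_k^\top O_k$ for the moves. Then $\zeta=Lz$ is standard Gaussian. Write

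$$S=L^{-1},\qquad \Sigma_k=\mathbb E\,r_kr_k^\top\succ0,\qquad e(L)=\mathbb E|v|^2 .$$

**Characterization of Approximate Equilibria.** For $\tau>0$, define the regularized cost and the natural gradient norms

$$F_\vartheta(L)=\mathbb Ec_\vartheta+\tau\sum_{i=0}^N\sigma_i\sum_{k\in\mathcal K_i}\log L_{kk},\qquad g_i^2=\sum_{k\in\mathcal K_i}\nabla_k^\top\Sigma_k^{-1}\nabla_k,$$

where $\nabla_k=\partial F_\vartheta/\partial\ell_k$.

**Theorem 2.3.** *If $g_i\le\tau/4$, then no deviation lowers $\sigma_i\mathbb Ec_\vartheta$ by more than $\tau|\mathcal K_i|$.*

The proof is in Appendix A.

## 3 Independent Entropy-regularized NPG (IENPG)

After each episode, every player is told two numbers: the realized cost $c$ and the opponent's effort $|v|^2$. It knows $n$ and $\kappa$, but no model matrices and no other player's policy. The following identity lets it estimate its gradient.

**Lemma 3.1.** *For $k\in\mathcal K_i$, with $a_k=(0,\dots,0,1/L_{kk})^\top$,*

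$$\nabla_k=\mathbb E\big[c_\vartheta\,(a_k-\zeta_kr_k)\big]+\sigma_i\tau a_k.\tag{3.1}$$

*Proof.* The log-density of $z$ is $\sum_k\log L_{kk}-|Lz|^2/2$ plus a constant. Its derivative in $\ell_k$ is $a_k-\zeta_kr_k$. ∎

**Algorithm Construction.** The opponent takes larger steps than the minimizers, so that it stays near its best response. That response can have very large effort when the minimizers approach the gain limit $\gamma$. The minimizers therefore pause whenever the effort exceeds a cap, while the price rises on a fixed schedule.

Fix $\epsilon,\alpha,\delta\in(0,1)$ and a price range $\Theta\in(0,1]$. Set

$$\tau=\frac{\epsilon}{2n},\quad \Lambda=3\kappa^2n,\quad e_0=\frac{24\Lambda}{\alpha\Theta},\quad \mathcal E=600\Lambda e_0,\quad\beta=100\kappa\mathcal E,$$

$$\rho_0=\frac{\tau^3}{10^6\beta^2},\quad\eta_0=\frac{\rho_0}{16\beta},\qquad \rho_i=\frac\tau{16},\quad\eta_i=\frac{\eta_0\rho_0}{n}\quad(i\ge1),$$

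$$K=\Big\lceil\frac{\beta}{\eta_1\rho_1}\Big\rceil,\quad\Delta=\frac\Theta K,\quad N_b=\Big\lceil \frac{C_0n^3\beta^2}{\rho_0^{2}}\log^4\frac K\delta\Big\rceil,$$

where $C_0$ is a large absolute constant.

**Algorithm 1 (IENPG, run by each player $i$).** Start from white noise. For rounds $s=-K,\dots,K-1$, with price $\vartheta_s=\Delta\max(s,0)$:

1. Play the current policy for $N_b$ episodes.
2. Form the sample averages $\hat e$, $\hat\Sigma_k$ and $\hat\nabla_k$ for $k\in\mathcal K_i$, using (3.1) at price $\vartheta_s$. Put $\hat g_i^2=\sum_{k\in\mathcal K_i}\hat\nabla_k^\top\hat\Sigma_k^{-1}\hat\nabla_k$.
3. If $i\ge1$ and either $s<0$ or $\hat e>e_0$, keep the policy.
4. Otherwise, if $\hat g_i\ge\rho_i$, set $\ell_k\leftarrow\ell_k-\sigma_i\eta_i\hat\Sigma_k^{-1}\hat\nabla_k/\hat g_i$ for all $k\in\mathcal K_i$.

An update that would destroy regularity is skipped. This never happens on the event analyzed below. The total number of episodes, $2KN_b$, is polynomial in $n,\kappa,1/\epsilon,1/\alpha,1/\Theta$ and $\log(1/\delta)$. So is the number of arithmetic operations.

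## 4 Achieving Nash Equilibrium

Let $\Phi_\vartheta(L)$ be the supremum of $F_\vartheta$ over the opponent's regular policies, with the minimizers' policies fixed. This worst-case cost is our potential. We need three lemmas, proved in Appendices A and B. Assumption 2.1 is in force throughout.

**Lemma 4.1 (Opponent's problem).** *Suppose $g_0\le\tau/4$ at $L$. If the regular profile $L'$ differs from $L$ only in the opponent's policy, and $(L')^{-1}=S(I+X)$, then*

$$F_\vartheta(L')-F_\vartheta(L)\le g_0\|X\|_F-\tfrac\tau4\|X\|_F^2 .$$

*A maximizer exists, it satisfies $\|X\|_F\le4g_0/\tau$, and $\Phi_\vartheta-F_\vartheta\le g_0^2/\tau$.*

**Lemma 4.2 (Size and smoothness).**

*(a) Always $\Phi_\vartheta\ge-\Lambda$. If $\Phi_\vartheta\le\Lambda$, then $\mathbb E|z|^2\le17\Lambda\max(e,1)$.*

*(b) If the minimizers play white noise, then $F_0\le\Lambda-e/4$.*

*(c) Suppose $\mathbb E|z|^2\le\mathcal E$ at $L$. Over profiles $(I+E)L$ with $\|E\|_F\le1/2$, the Hessian of $E\mapsto F_\vartheta((I+E)L)$ has norm at most $\beta$. Moreover,*

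$$g_i((I+E)L)\le2\big(g_i(L)+\beta\|E\|_F\big),\qquad \tfrac14e(L)\le e((I+E)L)\le4e(L).$$

**Lemma 4.3 (Estimation).** *Suppose a round starts with $\mathbb E|z|^2\le\mathcal E$. With probability at least $1-\delta/(2K)$, we have $|\hat e-e|\le e/2$, and the following holds for every player that reaches Step 4. If it stays idle, then $g_i\le2\rho_i$. If it updates, it changes $L$ by $E_iL$, where*

$$\|E_i\|_F\le2\eta_i,\qquad \sigma_i\,dF_\vartheta[E_i]\le-\eta_i\rho_i/2 .$$

Here $dF_\vartheta[E]$ is the derivative in the direction $EL$. Our main result is the following.

**Theorem 4.4.** *With probability at least $1-\delta$, in all but $\alpha K$ of the rounds $s=0,\dots,K-1$, the profile played satisfies $g_i\le\tau/8$ for every $i$. In each such round it is an $\epsilon$-NE for $c_\vartheta$, for all $\vartheta\in[\vartheta_s,\vartheta_s+\Delta]$.*

The proof is in Appendix C. The potential has a bounded range, and it falls whenever a minimizer updates or the cap is exceeded. Every other round passes the test of Theorem 2.3.

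One run therefore solves nearly the whole family of games. If the true cost is $c_\vartheta$ for a known $\vartheta\in[0,\Theta)$, the players can recover $c$ from their feedback and stop at round $\lfloor\vartheta/\Delta\rfloor$.

**Corollary 4.5.** *Let $\lambda\in(0,1)$ and $\alpha=\delta=\lambda^2/2$. For every $\vartheta\in[0,\Theta)$ outside a deterministic set of measure at most $\lambda\Theta$, the profile played at the stopping round is an $\epsilon$-NE for $c_\vartheta$ with probability at least $1-\lambda$.*

*Proof.* By Theorem 4.4, the failure probability averaged over $\vartheta$ is at most $\alpha+\delta=\lambda^2$. Apply Markov's inequality. ∎

If the opponent has no moves, the price plays no role and there is no exceptional set. The exceptional set also disappears for two pooled teams.

**Theorem 4.6.** *Let $N=1$ and $\Theta=\tau/(160\kappa^4n^5)$. With probability at least $1-\delta$, in all but $\alpha K$ of the rounds $s\ge0$, the profile played is an $\epsilon$-NE for $c$ itself.*

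The proof is in Appendix D.

**Mean-Field Teams.** Now let each player be a pooled team of $M\ge2$ agents. As in [1], let $x^j$ stack the states of the $j$th agents of all teams, and let bars denote averages over $j$. Consider

$$x^j_{t+1}=A_tx^j_t+\bar A_t\bar x_t+\sum_i\big(B^i_tu^{i,j}_t+\bar B^i_t\bar u^i_t\big)+\omega^j_{t+1}+\omega^0_{t+1},$$

$$y^{i,j}_t=C^i_tx^j_t+\bar C^i_t\bar x_t+\nu^{i,j}_t+\nu^{i,0}_t,\qquad x_0^j=\omega_0^j+\omega_0^0 .$$

The centered Gaussian noises with $j\ge1$ are i.i.d. across $j$ and independent of the common noises, which have index $0$. Team $i$ sees only $(y^{i,j})_j$. For quadratic forms $q,\bar q$ on trajectories, the cost is

$$c=\frac1M\sum_j q(x^j-\bar x,\,u^{\cdot,j}-\bar u)+\bar q(\bar x,\bar u).$$

The effort is $\frac1M\sum_j|u^{0,j}-\bar u^0|^2+|\bar u^0|^2$. Teams are told the deviation part and the mean part of each quantity.

The *deviation game* has data $(A,B,C,q)$ and the idiosyncratic noise. The *mean game* has data $(A+\bar A,B+\bar B,C+\bar C,\bar q)$. Its noise is the common noise plus the idiosyncratic noise scaled by $M^{-1/2}$. This scaling does not increase $\|H\|$, so one $\kappa$ serves for all $M$.

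**Theorem 4.7.** *Suppose both component games satisfy Assumption 2.1 with parameters $n,\kappa$. Run IENPG on both, as described in Appendix E. This takes $4KN_b$ episodes for every $M$. With probability at least $1-2\delta$, in all but $2\alpha K$ rounds $s\ge0$, the profile is a $2\epsilon$-NE of the $M$-agent game at every price in $[\vartheta_s,\vartheta_s+\Delta]$. In the setting of Theorem 4.6, this also holds at price $0$.*

## 5 Two Decentralized Teams

We now let both sides consist of separately informed agents. A *cube game* has two multilinear polynomials $f^1,f^2$ of degree at most two on $[-1,1]^p$, and assigns each coordinate $j$ to a side $a(j)\in\{1,2\}$. Put $d_j(x)=\partial_jf^{a(j)}(x)$. A point $x$ is an *$\epsilon'$-equilibrium* if $x_jd_j(x)+|d_j(x)|\le\epsilon'$ for all $j$. Let $C$ be one plus the sum of the absolute values of all coefficients.

A profile is *linear-Gaussian* if each move is linear in $I_k$ plus independent centered Gaussian noise, possibly of zero variance.

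**Theorem 5.1.** *Given a cube game and $\epsilon'\in(0,1)$, one can construct in polynomial time a two-stage LQG game between two teams, with cost matrices of norm $\mathrm{poly}(C/\epsilon')$, such that:*

1. *each team's cost matrix is $\succeq I$ on that team's moves;*
2. *an exact linear-Gaussian NE exists;*
3. *every linear-Gaussian $1$-NE yields an $\epsilon'$-equilibrium of the cube game in polynomial time.*

*If $f^2=-f^1$, the game is zero-sum and satisfies Assumption 2.1, with $v$ the moves of the second team. Statements 2 and 3 then hold at every price $\vartheta\in[0,1]$.*

The proof is in Appendix F. We combine it with two known results.

First, finding a constant-accuracy NE of a bipartite two-action polymatrix game is PPAD-hard [23]. Summing the costs on each side gives a cube game. Hence general-sum CC games with private information are PPAD-hard, even when the model is known.

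Second, by the recent preprint [24], finding an inverse-polynomially approximate stationary point of a min-max problem over the cube is PPAD-hard for multilinear quadratics. This is the case $f^2=-f^1$. Unless PPAD has randomized polynomial-time algorithms, no polynomial-time analogue of Theorem 4.4 therefore holds with a decentralized opponent. Only this last conclusion depends on [24].

## 6 Conclusion

Independent learners reach approximate Nash equilibria of two-sided zero-sum LQG games from polynomially many episodes, provided one side pools its information. The other side may have any information pattern with perfect recall. With both sides decentralized, the problem contains two-team polymatrix games. We do not know whether the exceptional set in Corollary 4.5 can be removed for $N\ge2$. The optimal sample complexity is also open.

## Appendix

### A. Proof of Theorem 2.3 and Lemma 4.1 [Local test for equilibrium]

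Fix $L$ and put $P=S^\top H_\vartheta S$, so that $c_\vartheta=\zeta^\top P\zeta$. Let $\mathcal W_k$ be the row space of $O_kS$. Let $\mathcal T_i$ consist of the $n\times n$ matrices whose row $k$ lies in $\mathcal W_k$ for $k\in\mathcal K_i$ and whose other rows vanish.

A change $(\delta\ell_k)$ in player $i$'s policy replaces $L$ by $(I+E)L$, where $E\in\mathcal T_i$ has rows $\delta\ell_k^\top O_kS$. Changes by different players add. Since $\|E\|_F^2=\sum_k\delta\ell_k^\top\Sigma_k\delta\ell_k$, the number $g_i$ is the norm of $dF_\vartheta$ on $\mathcal T_i$. The new expected cost is $\operatorname{tr}((I+E)^{-\top}P(I+E)^{-1})$, so

$$dF_\vartheta[E]=-2\operatorname{tr}(PE)+\sigma_i\tau\operatorname{tr}E,\qquad E\in\mathcal T_i.\tag{A.1}$$

A price change alters $P$ by a multiple of a positive semidefinite matrix of trace $e$. Hence

$$|g_i(\vartheta)-g_i(\vartheta')|\le2e\,|\vartheta-\vartheta'|.\tag{A.2}$$

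**Consequences of perfect recall.** Along $\mathcal K_i$ the spaces $\mathcal W_k$ increase. Each $\mathcal W_k$ is supported on the first $k$ coordinates. It contains the $l$th unit row $\ell_l^\top O_lS$ for every $l\le k$ in $\mathcal K_i$. It follows that $\mathcal T_i$ is closed under multiplication, and that it contains every lower triangular matrix supported on $\mathcal K_i\times\mathcal K_i$.

Let $P_{ii}$ be the block of $P$ on $\mathcal K_i\times\mathcal K_i$. In (A.1), take $E$ to be the lower triangular part of $\sigma_iP_{ii}-\tau I/2$, diagonal included. This gives $2\|E\|_F^2\le g_i\|E\|_F$, so $\|\sigma_iP_{ii}-\tau I/2\|\le g_i$. If $g_i\le\tau/4$, then

$$\tfrac\tau4I\preceq\sigma_iP_{ii}\preceq\tfrac{3\tau}4I.\tag{A.3}$$

**Proof of Theorem 2.3.** We may assume $\mathcal K_i\neq\emptyset$. Let player $i$ deviate, and define $\zeta=Lz$ with the original $L$. Let $\zeta_+$ and $\zeta_-$ be its parts on and off $\mathcal K_i$. The vector $\zeta_-$ consists of $\xi$ and the other players' noises. It is still standard Gaussian and independent of the deviator's seed.

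Let $\mathcal V_k\subset\mathcal W_k$ be the rows that vanish on $\mathcal K_i$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$. These spaces increase along $\mathcal K_i$. The space $\mathcal W_k$ is spanned by $\mathcal V_k$ and the player's own unit rows up to $k$. Thus $I_k$ is a linear function of $\Pi_k\zeta_-$ and the player's earlier $\zeta_l$. By induction, $\zeta_k$ is a function of $\Pi_k\zeta_-$ and the seed.

The remainder $(I-\Pi_k)\zeta_-$ is independent of both, so $\mathbb E[\zeta_k\zeta_-^\top]\in\mathcal V_k$. Let $X\in\mathcal T_i$ have these rows. Then $\operatorname{tr}X=0$, and Bessel's inequality gives $\mathbb E|\zeta_+|^2\ge\|X\|_F^2$. By (A.1) and (A.3), the change in $\sigma_i\mathbb Ec_\vartheta$ is

$$2\sigma_i\operatorname{tr}(PX)+\sigma_i\mathbb E[\zeta_+^\top P_{ii}\zeta_+]-\sigma_i\operatorname{tr}P_{ii}\ \ge\ -\tfrac\tau4\|X\|_F+\tfrac\tau4\|X\|_F^2-\tfrac{3\tau}4|\mathcal K_i|\ \ge\ -\tau|\mathcal K_i|.\qquad∎$$

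**Proof of Lemma 4.1.** The matrix $(I+E)^{-1}-I$ is a polynomial in $E$ without constant term. So the opponent's regular policies correspond exactly to the $X\in\mathcal T_0$ with all $X_{kk}>-1$. Direct expansion gives

$$F_\vartheta(L')-F_\vartheta(L)=-dF_\vartheta[X]+\operatorname{tr}(X^\top PX)+\tau\sum_{k\in\mathcal K_0}\big(\log(1+X_{kk})-X_{kk}\big).$$

The last sum is nonpositive. The middle term involves only $P_{00}$, so (A.3) bounds it by $-\frac\tau4\|X\|_F^2$. This proves the inequality.

The set where $F_\vartheta(L')\ge F_\vartheta(L)$ lies in the ball $\|X\|_F\le4g_0/\tau$. The logarithm keeps it away from $X_{kk}=-1$, so it is compact and a maximizer exists. Maximizing the upper bound over $\|X\|_F$ gives $g_0^2/\tau$. ∎

### B. Proof of Lemmas 4.2 and 4.3 [Size, smoothness and estimation]

**Lemma 4.2(a) and (b).** Assumption 2.1 and Young's inequality give

$$\tfrac12|u|^2-3\kappa^2|(\xi,v)|^2\ \le\ c_\vartheta\ \le\ -\tfrac12|v|^2+3\kappa^2|(\xi,u)|^2 .$$

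Also $-\log L_{kk}=\log S_{kk}\le\frac12\mathbb Ez_k^2$, and $\tau\le1/2$. The upper bound yields (b).

For (a), solve the minimizers' equations as $u=\Gamma v+w$, where $w$ is linear in $\xi$ and their private noises. Neither $\Gamma$ nor $w$ depends on the opponent's policy. If the opponent plays white noise, the lower bound gives

$$\Phi_\vartheta\ge\tfrac14\big(\|\Gamma\|_F^2+\mathbb E|w|^2\big)-\Lambda .$$

If $\Phi_\vartheta\le\Lambda$, the bracket is at most $8\Lambda$. Under the actual profile, $\mathbb E|u|^2\le2\|\Gamma\|^2e+2\mathbb E|w|^2\le16\Lambda\max(e,1)$. Adding $\mathbb E|\xi|^2+e$ proves (a).

**Lemma 4.2(c).** Let $R=(I+E)^{-1}$, so $\|R\|\le2$. In a unit direction $D$, the first two derivatives of $R$ are $-RDR$ and $2RDRDR$, of norms at most $4$ and $16$. The trace norm of $P$ is at most $\kappa\|S\|_F^2\le\kappa\mathcal E$. So the second derivative of $\operatorname{tr}(R^\top PR)$ is at most $96\kappa\mathcal E$ in absolute value. The logarithms add at most $4\tau$.

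A direction $D$ at $(I+E)L$ is the direction $D(I+E)$ at $L$, which gives the bound on $g_i$. The bounds on $e$ hold because $S$ becomes $SR$ and the singular values of $R$ lie in $[1/2,2]$. ∎

**Lemma 4.3.** We use Gaussian hypercontractivity [22, Theorem 5.10]: a polynomial $Y$ of degree at most $4$ in Gaussian variables satisfies $\|Y\|_q\le(q-1)^2\|Y\|_2$ for $q\ge2$. Minkowski's inequality extends this to vectors. Hence $\mathbb P(|Y|>2q^2\|Y\|_2)\le2^{-q}$.

Whiten by $\Sigma_k^{-1/2}$. Since $a_k=\mathbb E[\zeta_kr_k]$, the whitened scores have at most $n^2$ entries in total, each centered with variance at most $2$. Also $\|c_\vartheta\|_2\le\sqrt3\kappa\mathcal E$. By Hölder's inequality and hypercontractivity, the whitened gradient error has $L^2$ norm $O(n\beta/\sqrt{N_b})$. The whitened covariance error has $L^2$ norm $O(n^{3/2}/\sqrt{N_b})$, and $\|\hat e-e\|_2\le e\sqrt{2/N_b}$.

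Take $q$ of order $\log(K/\delta)$. With the stated probability, the whitened gradient error is at most $\rho_0/4$, the whitened sample covariances have spectra in $[1/2,2]$, and $|\hat e-e|\le e/2$.

On this event, an idle player has $g_i\le\sqrt2\rho_i+\rho_0/4\le2\rho_i$. An update has norm at most $\sqrt2\eta_i$, and

$$\sigma_i\,dF_\vartheta[E_i]\le-\eta_i\hat g_i+\sqrt2\eta_i\rho_0/4\le-\eta_i\rho_i/2.\qquad∎$$

### C. Proof of Theorem 4.4 [Convergence of IENPG]

We show that $\mathbb E|z|^2\le\mathcal E$ at the start of a round whenever Lemma 4.3 succeeded in all earlier rounds. By a union bound, we may then assume it succeeds in all $2K$ rounds.

The invariant, at the current price $\vartheta$, is that the opponent has a maximizer $L^*$ and

$$\Phi_\vartheta\le\Lambda,\qquad e(L^*)\le8e_0,\qquad\Phi_\vartheta-F_\vartheta(L)\le25\rho_0^2/\tau.\tag{C.1}$$

**Step 1: the invariant is reached before round $0$.** Initially $F_0=\operatorname{tr}H\ge-\Lambda$. While $s<0$ and $F_0\ge-\Lambda$, Lemma 4.2(b) gives $\Phi_0\le\Lambda$ and $e\le8\Lambda$. Hence $\mathbb E|z|^2\le\mathcal E$.

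Each update by the opponent then raises $F_0$ by at least $\eta_0\rho_0/2-2\beta\eta_0^2\ge\eta_0\rho_0/4$. There are at most $8\Lambda/(\eta_0\rho_0)<K$ such updates, so the opponent is idle in some round $s<0$. In that round $g_0\le2\rho_0$, and Lemmas 4.1 and 4.2(b) give (C.1).

**Step 2: consequences of the invariant.** At $L^*$ we have $g_0=0$. Apply Lemma 4.1 there. It gives $L=(I+X)^{-1}L^*$ with $\|X\|_F\le10\rho_0/\tau$. So $L=(I+E)L^*$ with $\|E\|_F\le20\rho_0/\tau$. Lemma 4.2(a) and (c), applied at $L^*$, and then (a) at $L$, show that at $L$

$$g_0\le40\beta\rho_0/\tau\le\tau/8,\qquad e\le32e_0,\qquad\mathbb E|z|^2\le\mathcal E.\tag{C.2}$$

**Step 3: the best response moves little.** For $V\in\mathcal T_0$ and $W\in\bigoplus_{i\ge1}\mathcal T_i$, let $f(V,W)$ and $h(V,W)$ be the values of $F_\vartheta$ and $e$ at $(I+V+W)L$. Now let $V,W$ be the actual updates, and let $p\le n$ be the number of minimizers that update. Let $\Delta'\in\{0,\Delta\}$ be the price increment. Lemma 4.3 and the parameter choices give

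$$\|V\|_F\le2\eta_0,\qquad\|W\|_F\le2\sqrt p\,\eta_1\le\eta_0,\qquad 4\mathcal E\Delta\le\eta_1/25 .$$

Let $g^\circ$ be the opponent's gradient norm at $(I+W)L$ and the new price. By Lemma 4.2(c) and (A.2),

$$g^\circ\le2(g_0+\beta\eta_0)+8\mathcal E\Delta\le2g_0+\rho_0\le81\beta\rho_0/\tau\le\tau/4.\tag{C.3}$$

Lemma 4.1 provides a new maximizer $(I+X)^{-1}(I+W)L$ with $\|X\|_F\le4g^\circ/\tau$. Write it as $(I+V^*+W)L$ with $V^*\in\mathcal T_0$. Then

$$\|V^*\|_F\le3\|X\|_F\le\frac{972\beta\rho_0}{\tau^2}\le\frac{\tau}{10^3\beta}.$$

**Step 4: the potential falls.** The Hessian bound gives

$$f(V^*,W)-f(V^*,0)\le f(0,W)-f(0,0)+\beta\|V^*\|_F\|W\|_F .$$

The last term is at most $p\eta_1\rho_1/8$, and $f(V^*,0)\le\Phi_\vartheta$. The new potential is $\Phi^+=f(V^*,W)-\Delta'h(V^*,W)$, where $h(V^*,W)\ge e/4$. Therefore

$$\Phi^+\le\Phi_\vartheta+f(0,W)-f(0,0)+\tfrac18p\eta_1\rho_1-\tfrac14\Delta'e.\tag{C.4}$$

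By Lemma 4.3, $f(0,W)-f(0,0)\le-\frac12p\eta_1\rho_1+2\beta p\eta_1^2\le-\frac38p\eta_1\rho_1$. Thus

$$\Phi^+\le\Phi_\vartheta-\tfrac14p\eta_1\rho_1-\tfrac14\Delta'e.\tag{C.5}$$

**Step 5: the invariant persists.** The first bound in (C.1) follows from (C.5).

For the second, suppose $p\ge1$. Then $\hat e\le e_0$, so $e\le2e_0$ and $h(V^*,W)\le8e_0$. Suppose instead that $p=0$. If $\Delta'=0$, the maximizer is unchanged. If $\Delta'>0$, add the optimality inequalities of the old and new maximizers, each tested against the other. This shows that the new maximizer's effort is no larger than the old one's.

For the third, suppose the opponent is idle. Then (C.3) gives $g^\circ\le5\rho_0$, and Lemma 4.1 gives the bound. If the opponent updates, then

$$f(V,W)-f(0,W)\ge\tfrac12\eta_0\rho_0-\beta\|V\|_F\|W\|_F-\tfrac\beta2\|V\|_F^2\ge\tfrac14\eta_0\rho_0 .$$

The new regularized cost is at least $f(V,W)-4\mathcal E\Delta$. By (C.4), the gap $\Phi-F$ changes by at most

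$$\tfrac18n\eta_1\rho_1+\tfrac1{25}\eta_1-\tfrac14\eta_0\rho_0<0 .$$

**Step 6: counting.** The potential stays in $[-\Lambda,\Lambda]$. By (C.5), at most $8\Lambda/(\eta_1\rho_1)\le\alpha K/2$ rounds have $p\ge1$. A round $s\ge0$ with $\hat e>e_0$ has $e\ge2e_0/3$, so it lowers the potential by at least $\Delta e_0/6$. There are at most $12\Lambda/(\Delta e_0)=\alpha K/2$ such rounds.

In every other round $s\ge0$, each minimizer reaches Step 4 and stays idle. Hence $g_i\le2\rho_1=\tau/8$ for $i\ge1$, and (C.2) gives $g_0\le\tau/8$. By (A.2), all $g_i\le\tau/4$ throughout $[\vartheta_s,\vartheta_s+\Delta]$. Theorem 2.3 completes the proof. ∎

### D. Proof of Theorem 4.6 [Two pooled teams]

Take a round with $g_0,g_1\le\tau/8$ at price $\vartheta$. We show that $e\le10\kappa^4n^5$. Then (A.2) gives $g_i\le\tau/8+2\Theta e\le\tau/4$ at price $0$, and Theorem 2.3 applies.

Let $y\in\mathbb R^m$ list the moves in time order. Let $G$ be the corresponding block of $H_\vartheta$, and let $J$ be the diagonal matrix of the owners' signs. Solving each player's equations for its own moves gives $y=\Gamma y+w$. Here $\Gamma$ is strictly lower triangular and links only moves of different players. Each player's part of $w$ is what it would play against the zero policy.

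**Bounding $w$.** Apply Theorem 2.3 to each player's deviation to zero, and add the two inequalities. Assumption 2.1 gives

$$\mathbb E|w|^2-2\kappa\sqrt n\,\|w\|_2\le\tau n\le\tfrac12 .$$

Hence $\mathbb E|w|^2\le5\kappa^2n$.

**Factoring $G$.** We use the factorization of quasi-definite matrices [21], with explicit bounds. Since $x^\top JGx\ge|x|^2$, every trailing principal submatrix of $G$ is invertible. Choose $x_k$ supported on indices $l\ge k$ with $(Gx_k)_l=\mathbf 1_{l=k}$ there. These vectors are $G$-orthogonal, and

$$J_{kk}\,x_k^\top Gx_k=x_k^\top JGx_k\ge|x_k|^2 .$$

Normalizing them gives a lower triangular $Y$ with $Y^\top GY=J$ and columns of norm at most $1$. Hence $\|Y\|\le\sqrt m$ and $\|Y^{-1}\|=\|JY^\top G\|\le\kappa\sqrt m$.

**Bounding the feedback loop.** Put $Z=I+\Gamma$. If $x$ is supported on player $i$'s moves, then $Zx$ is the play that results when $i$ plays $x$ and all other noises vanish. Its $\zeta$ is supported on $\mathcal K_i$. So (A.3) gives $\sigma_i(Zx)^\top G(Zx)\ge0$.

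Let $U=Y^{-1}Z$, and let $D$ keep the entries of $U$ that link moves of the same player. Both matrices are lower triangular and invertible. The last inequality says $|(U-D)x|\le|Dx|$ for such $x$.

Therefore $\Psi=(U-D)D^{-1}$ maps each player's coordinates contractively into the other's, so $\|\Psi\|\le1$. It is also strictly lower triangular, so $\|(I+\Psi)^{-1}\|\le m$. For the same $x$,

$$|x|\le|Zx|\le\|Y\|\,|Ux|\le\sqrt{2m}\,|Dx| ,$$

which gives $\|D^{-1}\|\le\sqrt{2m}$. Since $Z^{-1}=D^{-1}(I+\Psi)^{-1}Y^{-1}$ and $I-\Gamma=JZJ$, we obtain $\|(I-\Gamma)^{-1}\|\le\sqrt2\kappa m^2$. Thus $e\le\mathbb E|y|^2\le10\kappa^4n^5$. ∎

### E. Proof of Theorem 4.7 [Independence of the team size]

Fix an orthonormal basis of the vectors in $\mathbb R^M$ that sum to zero, and apply it to the agent index. The game splits into $M-1$ copies of the deviation game and one mean game. Their noises are independent, and their costs and efforts have weights $1/M$ and $1$, respectively. Each team uses one policy in all deviation copies, with independent exploration. An agent can implement this from its own record and its team's averages.

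Algorithm 1 runs unchanged on the mean game. In the deviation game, a team sees only the average $\tilde c_\vartheta$ of the costs of the copies. Let $\psi^b$ be the score $a_k-\zeta_kr_k$ in copy $b$. In (3.1), replace the sampled product by

$$(\tilde c_\vartheta-\tilde c_\vartheta')\sum_{b=1}^{M-1}\psi^b,$$

where $\tilde c'_\vartheta$ comes from a second, independent episode. The copies are independent and the scores are centered, so this estimate is unbiased. Its factors have $L^4$ norms $O(\beta/\sqrt{M-1})$ and, after whitening, $O(n\sqrt{M-1})$. Estimate $e$ and $\Sigma_k$ by averaging over copies as well as episodes. Lemma 4.3 then holds uniformly in $M$. So Theorems 4.4 and 4.6 apply to both components.

Finally, consider any deviation by a team, and fix one component. Add to the team's seed all noises of nature and of the other teams in the remaining components. The team can then simulate those components, so its moves in the fixed one form a deviation allowed by Definition 2.2. It gains at most $\epsilon$ there. The weights sum to less than $2$. ∎

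### F. Proof of Theorem 5.1 [Embedding cube games]

**Construction.** Let $\theta,\nu_1,\dots,\nu_p$ be independent standard Gaussians. Agent $j$ belongs to team $a(j)$, observes $\theta$ and plays $u_j$. Then a *checker* from the other team observes only $u_j+\nu_j$ and plays $w_j$.

Drop the constant term of $f^a$ and multiply its linear terms by $\theta$, obtaining a quadratic form $\tilde f^a(u,\theta)$. Let $b=\epsilon'/(C_1C^2)$ for a large absolute constant $C_1$. Put

$$\Xi=\sum_j(-1)^{a(j)-1}\big[Cu_j^2+w_j(u_j-\nu_j)-bw_j^2\big].$$

Teams 1 and 2 minimize $(\tilde f^1+\Xi)/b$ and $(\tilde f^2-\Xi)/b$. Statement 1, the norm bound and the zero-sum claim follow by inspection.

From now on we multiply the costs by $b$, so the allowed gain is $b$. A price replaces $C,b$ in each bracket by some $C'\in[C,C+b]$ and $b'\in[b,2b]$. We treat all these cases together.

**Payoffs.** In a linear-Gaussian profile, put $x_j=\mathbb E[u_j\theta]$, $m_j=\mathbb Eu_j^2$ and $t_j=(m_j-1)/(m_j+1)$. Let $k_j$ be the checker's gain. By multilinearity, $\mathbb E\tilde f^a=f^a(x)$ up to a constant. For any policy of agent $j$, its cost up to a constant is

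$$\mu_jm_j+x_jd_j(x),\qquad\mu_j=C'+k_j-b'k_j^2 .$$

The checker's best response is $\mathbb E[u_j-\nu_j\mid u_j+\nu_j]/(2b')$, which has gain $t_j/(2b')$. Its regret is at least $b'(k_j-t_j/(2b'))^2$.

**Statement 3.** The checker's condition gives $|k_j-t_j/(2b')|\le1$. Expanding $\mu_j$ about that gain,

$$\Big|\mu_j-C'-\frac{t_j(2-t_j)}{4b'}\Big|\le3.\tag{F.1}$$

We have $\mu_j\ge0$, since otherwise agent $j$ gains without bound. So $t_j\ge-O(Cb)$ for all $j$.

Suppose the largest $m_j$ is at least $1$. For that $j$ we have $|x_jd_j(x)|\le Cm_j$, and the deviation $u_j=0$ gives $\mu_j\le C+1$. Then (F.1) gives $t_j\le32b$. In all cases, therefore, $m_j=1+O(Cb)$ for every $j$.

The deviations $u_j=\pm\sqrt{m_j}\,\theta$ leave $m_j$ unchanged. They give

$$x_jd_j(x)+\sqrt{m_j}\,|d_j(x)|\le b .$$

Clipping $x$ to the cube changes each coordinate by $O(Cb)$ and each $d_j$ by $O(C^2b)$. The clipped point is an $O(C^2b)$-equilibrium, which suffices when $C_1$ is large.

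**Statement 2.** For $|d|\le C$, consider the equation

$$C'+\frac{t(2-t)}{4b'}=\frac{|d|}{2\sqrt m},\qquad t=\frac{m-1}{m+1}.$$

The left side increases strictly in $m$, is negative near $0$, and equals $C'$ at $m=1$. The right side is nonincreasing and is at most $C/2$ at $m=1$. So there is a unique solution $m_j(d)\in(0,1]$, and it is continuous in $d$.

By Kakutani's theorem, there is $x\in[-1,1]^p$ such that each $x_j$ minimizes $x_j'd_j(x)$ over $|x_j'|\le\sqrt{m_j(d_j(x))}$. Let agent $j$ play $x_j\theta$ plus private noise of variance $m_j-x_j^2$, and let each checker best respond. Then $\mu_j=|d_j|/(2\sqrt{m_j})$.

If $d_j=0$, agent $j$ is indifferent among all policies. Otherwise it plays $-d_j\theta/(2\mu_j)$, which is its best response. ∎
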